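\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On optimality and failure of barrier dividend control under endogenous regime switching with Chapter 7 and Chapter 11 bankruptcy}
\author{Claude}
\date{Autonomous unpublished manuscript}
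\maketitle

\begin{abstract}
We study De Finetti's dividend problem for a spectrally negative L\'evy surplus that follows a second such process during reorganization, with dividends paid only at or above a safety barrier. For exponential grace periods and no liquidation barrier, Wang, Yu and Zhou proved that a barrier strategy is optimal when the L\'evy tail is log-convex and a side condition holds. We remove the side condition. We also find a sharp condition on the speed of recovery under which, in their model, a barrier is optimal for every L\'evy measure. We then allow a Chapter 7 liquidation barrier and a grace period of general law, barring ties with the recovery time. For a log-convex tail, a barrier is optimal in each of three cases: the discounted survival function of the grace period is convex and there is no liquidation barrier; reorganization subtracts a subordinator from the cash flow; or the safety barrier is at least the classical De Finetti barrier. Finally, for perturbed compound Poisson processes with a positive premium rate and a log-convex tail, we determine exactly when a barrier is optimal for all reorganization regimes. This can fail for exponential claims.
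\end{abstract}

\noindent\textbf{AMS}: 60G51, 91B05, 91G05, 93E20

\section{Introduction}

De Finetti's problem asks how a company should distribute its surplus so as to maximize the expected present value (PV) of the dividends paid before bankruptcy. For spectrally negative L\'evy processes, \cite{APP07} and \cite{Loe08} reduced the optimality of a barrier strategy to the shape of a scale function. Barriers are not always optimal, as \cite{AM05} showed, and the band strategies that replace them are studied in \cite{APP15}. The standard sufficient condition, due to \cite{LR10}, is that the tail of the L\'evy measure be log-convex. It remains sufficient under Parisian ruin with exponential delays (\cite{Ren19}) and under a level-dependent bankruptcy rate (\cite{MR24}). Deterministic delays are considered in \cite{CP14}.

The U.S. bankruptcy code distinguishes reorganization (Chapter 11) from liquidation (Chapter 7). Following \cite{BCS07} and \cite{LLTZ20}, this is modelled by three barriers $a<0<c$. Reorganization begins when the surplus falls below $0$. It succeeds if the surplus reaches the safety barrier $c$ within a grace period and without falling below the liquidation barrier $a$. \cite{ZCLW20} computed Gerber--Shiu functions for the L\'evy version of this model, in which the surplus follows a process $X$ in solvency and a process $\wt X$ in reorganization. Recent dividend problems with related features include \cite{BER26}, who combine classical ruin with an occupation-time clock in a Brownian model, and \cite{XLXP26}, who treat such a clock with a solvency floor and voluntary liquidation for completely monotone L\'evy densities. In these two papers the dynamics do not switch.

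The dividend problem with switching was introduced by \cite{WYZ24}, for $a=-\infty$ and exponential grace periods of rate $\lambda$. Let $q$ be the discount rate, and let $\Phi_q$ and $\wt\Phi_q$ be the right inverses of the Laplace exponents of $X$ and $\wt X$. Their Theorem 3.2 states that a barrier strategy is optimal if the L\'evy tail of $X$ is log-convex and, in addition, either $\wt\Phi_{q+\lambda}\ge\Phi_q$ or $X$ has unbounded variation. They leave the case $a>-\infty$ open.

We first strengthen this theorem within its own model. Log-convexity alone is sufficient (Theorem \ref{thm:main}). If $\wt\Phi_{q+\lambda}\le\Phi_q$, which includes every case that they exclude, no assumption on the L\'evy measure is needed and the barrier at $c$ is optimal (Theorem \ref{thm:free}). This range is exact: for any smaller prescribed value of $\Phi_q$ there is a process $X$ with no optimal barrier (Proposition \ref{prop:sharp}).

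We then treat a general $a$ and a general grace period $\zeta$, subject to the no-tie condition \eqref{notie}. Suppose that the L\'evy tail of $X$ is log-convex. Theorem \ref{thm:main} identifies a barrier $d^*$ that is best from every insolvent state and every solvent state up to $d^*$. It is best from all states in each of the following cases:
\begin{itemize}
\item $a=-\infty$ and $\e^{-qt}\PP(\zeta\ge t)$ is convex, for any $\wt X$ and $c$;
\item reorganization is costly, for instance $\wt X$ is $X$ minus an independent subordinator, for any $a$, $c$ and $\zeta$;
\item $c$ is at least the classical De Finetti barrier of $X$, for any $\wt X$, $a$ and $\zeta$.
\end{itemize}
Some such condition is needed. Let $X$ be a perturbed compound Poisson process with premium rate $p>0$, claim rate $\lambda_0$, and a log-convex L\'evy tail whose slope at the origin is $-\pi_0$. Theorem \ref{thm:dich} shows that a barrier is optimal for all choices of $(\wt X,a,c,\zeta)$ if and only if $p\pi_0\le(q+\lambda_0)^2$. Thus the theorem of \cite{WYZ24} does not extend unconditionally to Chapter 7, even for exponential claims. When no barrier is optimal, we do not determine the optimal strategy for initial surplus above $d^*$.

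The main tool is Lemma \ref{lem:ratio}: under a log-convex tail, the Gerber--Shiu function of a nondecreasing payoff is a convex function of the scale function. The device of dividing by the derivative of the scale function comes from \cite{LR10}, who treat affine payoffs. For costly reorganization we use positive mixtures of shifted scale functions, as in \cite{Ren19} and \cite{MR24}. Our verification writes the candidate value as a concave transform of a harmonic function, an idea familiar from optimal stopping (see \cite{DK03}). It requires neither smoothness nor monotonicity of the candidate below $c$.

Section \ref{sec:model} formulates the problem and computes the expected PVs of barrier strategies. Section \ref{sec:opt} proves the optimality results. Section \ref{sec:ex} works out two families of examples, which give the converse statements.

\section{De Finetti's Optimal Dividend under Chapters 7 and 11 Bankruptcy}\label{sec:model}

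\subsection{Problem formulation}

Let $X$ and $\wt X$ be spectrally negative L\'evy processes, neither with monotone paths, with respect to a filtration $(\mathcal F_t)$ satisfying the usual conditions. They need not be independent. Fix $q>0$, $a\in[-\infty,0)$ and $c>0$. The grace periods $\zeta_0,\zeta_1,\dots$ are independent copies of a random variable $\zeta\in(0,\infty]$, and are independent of $\mathcal F_\infty$. We write $\PP_x$ for the law of either process started at $x$, and
\[
\tau_z^+:=\inf\{t\ge0:X(t)\ge z\},\qquad \tau_z^-:=\inf\{t\ge0:X(t)<z\}.
\]
Objects attached to $\wt X$ carry a tilde.

\begin{definition}
Let $D$ be a nondecreasing right-continuous adapted process with $D(0-)=0$. For a solvent start at $x>0$, put $S_0:=0$, $x_0:=x$, and $x_n:=c$ for $n\ge1$. The surplus $U$ is defined recursively by
\begin{align*}
U(t)&=x_n+X(t)-X(S_n)-\big(D(t)-D(S_n-)\big), && S_n\le t\le T_n,\\
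U(t)&=U(T_n)+\wt X(t)-\wt X(T_n), && T_n\le t<S_{n+1}.
\end{align*}
Here $T_n$ is the first passage time of the first expression below $0$, and $S_{n+1}$ is the time at which the second expression reaches $c$. For an insolvent start at $x<c$, begin with $T_0:=0$ and $U(0):=x$. The strategy $D$ is \emph{admissible} if $\dd D$ is carried by the times $t\in\bigcup_n[S_n,T_n)$ at which $U(t)\ge c$. Reorganization $n$ \emph{fails} when $U$ falls below $a$ during $[T_n,S_{n+1})$, or at time $T_n+\zeta_n$ if this precedes $S_{n+1}$. The bankruptcy time $T_D$ is the time of the first failure.
\end{definition}

Write $\E_{x,0}$ and $\E_{x,1}$ for expectations under a solvent and an insolvent start, and put
\[
V_D(x):=\E_{x,0}\int_{[0,T_D)}\e^{-qt}\,\dd D(t),\qquad \wt V_D(x):=\E_{x,1}\int_{[0,T_D)}\e^{-qt}\,\dd D(t).
\]
A strategy is \emph{optimal} if it maximizes $V_D(x)$ for all $x>0$ and $\wt V_D(x)$ for all $x<c$. For $a=-\infty$ and exponential $\zeta$ this is the problem of \cite{WYZ24}, except that we record dividends right-continuously.

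Throughout the paper we exclude ties:
\begin{equation}\label{notie}
\PP_0(\wt\tau_c^+=\zeta<\infty)=0.
\end{equation}
This holds automatically unless $\zeta$ has an atom and $\wt X$ is a compound Poisson process with drift.

Reorganization enters the problem only through the \emph{recovery function}
\[
h(y):=\E_y\big[\e^{-q\wt\tau_c^+};\ \wt\tau_c^+\le\zeta,\ \wt\tau_c^+<\wt\tau_a^-\big],\qquad y\le c.
\]
With $f(t):=\e^{-qt}\PP(\zeta\ge t)$ and $f(\infty):=0$, we have
\begin{equation}\label{hrep}
h(y)=\E_0\Big[f(\wt\tau^+_{c-y});\ y+\inf_{t\le\wt\tau^+_{c-y}}\wt X(t)\ge a\Big].
\end{equation}
Hence $h$ is nondecreasing. It is right-continuous because $f$ and $z\mapsto\wt\tau_z^+$ are left-continuous. It is also continuous at $0$. Indeed, $z\mapsto\wt\tau^+_z$ is a.s.\ continuous at $c$, the function $f$ is a.s.\ continuous at $\wt\tau_c^+$ by \eqref{notie}, and the infimum has no atom at $a$ by \eqref{exit} below. Moreover $h(c)=1$ and $h(y)\le\e^{\wt\Phi_q(y-c)}$, so $h(0)<1$ and $h(-\infty)=0$. In the model of \cite{WYZ24}, $h(y)=\e^{\wt\Phi_{q+\lambda}(y-c)}$.

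Let $\Lambda_n$ be $\e^{-qS_n}$ times the conditional probability, given $\mathcal F_\infty$, that no failure occurs before $S_n$. It is $\mathcal F_{S_n}$-measurable. For a solvent start, the strong Markov property of $\wt X$ gives
\begin{equation}\label{cycles}
V_D(x)=\sum_{n\ge0}\E_{x,0}\Big[\Lambda_n\int_{[S_n,T_n)}\e^{-q(t-S_n)}\dd D(t)\Big],\qquad
\E[\Lambda_{n+1}\mid\mathcal F_{T_n}]=\Lambda_n\e^{-q(T_n-S_n)}h(U(T_n)).
\end{equation}
For an insolvent start the sum begins at $n=1$, and $\E_{x,1}\Lambda_1=h(x)$. Since $\E\,\e^{-qS_n}\le\e^{-(n-1)\wt\Phi_qc}$, we have $S_n\to\infty$ and $\E\Lambda_n\to0$.

\subsection{Preliminaries on spectrally negative L\'evy processes}

The standard facts below can be found in Chapters 3 and 8 of \cite{Kyp14}. The Laplace exponent of $X$ is
\[
\psi(s)=\gamma s+\tfrac12\sigma^2s^2+\int_0^\infty\big(\e^{-sz}-1+sz\mathbf 1_{\{z\le1\}}\big)\upsilon(\dd z),
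\]
its generator is $\A$, and $\Phi=\Phi_q$ is the positive root of $\psi=q$. A hat denotes the Laplace transform and $*$ denotes convolution. The scale function $W=W_q$ vanishes on $(-\infty,0)$, is continuous and strictly increasing on $[0,\infty)$, and satisfies $\widehat W=1/(\psi-q)$ on $(\Phi,\infty)$. We have $W(0)>0$ exactly when $X$ has bounded variation. Furthermore,
\begin{align}
\E_x\big[\e^{-q\tau_z^+};\tau_z^+<\tau_0^-\big]&=W(x)/W(z),\qquad x\le z,\ z>0,\label{exit}\\
\int_0^\infty\e^{-qt}\,\PP_x(X(t)\in\dd y,\ t<\tau_0^-)\,\dd t&=\big(\e^{-\Phi y}W(x)-W(x-y)\big)\dd y,\qquad x,y\ge0.\label{resolvent}
\end{align}
By \eqref{exit}, $W(x)/W(x+s)$ is nondecreasing in $x$, so $W$ is log-concave on $(0,\infty)$. Primes denote right derivatives. The ratio $W'/W$ decreases to $\Phi$.

We say that $X$ has a \emph{log-convex tail} if $x\mapsto\upsilon(x,\infty)$ is log-convex on $(0,\infty)$ or $\upsilon=0$. Theorem 1.2 of \cite{LR10} states that $W$ then has a log-convex derivative on $(0,\infty)$; for $\upsilon=0$ this follows from the explicit form of $W$. In that case let $b^*$ be the largest minimizer of $W'$ on $[0,\infty)$. This is the classical De Finetti barrier. The function $W'$ is nonincreasing before $b^*$ and increases strictly to infinity after it.

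For $t>0$ put
\[
k(t):=q+\upsilon(t,\infty),\qquad K(t):=\gamma-\upsilon(1,\infty)-qt+\int_t^1\upsilon(z,\infty)\,\dd z .
\]
Then $K'=-k$. Fubini's theorem gives $\psi(s)-q=s^2(\sigma^2/2+\widehat K(s))$, and therefore
\begin{equation}\label{KW}
\tfrac{\sigma^2}{2}W(x)+K*W(x)=x\quad(x\ge0),\qquad \tfrac{\sigma^2}{2}+\widehat K(\Phi)=0 .
\end{equation}

For a bounded Borel function $g$ on $(-\infty,0]$, define the Gerber--Shiu function
\[
\G g(x):=\E_x\big[\e^{-q\tau_0^-}g(X(\tau_0^-));\ \tau_0^-<\infty\big],\qquad x\in\mathbb R.
\]
By \eqref{exit} and the strong Markov property, every function $H=\G g+\mathrm{const}\cdot W$ satisfies
\begin{equation}\label{mean}
H(x)=\E_x\big[\e^{-q\tau}H(X(\tau))\big]\qquad\text{for $x\le z$ and stopping times }\tau\le\tau_0^-\wedge\tau_z^+.
\end{equation}
Also $H(X(\tau_0^-))=g(X(\tau_0^-))$ a.s., because $X(\tau_0^-)=0$ is possible only in the case of unbounded variation.

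Call $g:(-\infty,0]\to[0,\infty)$ a \emph{payoff} if it is nondecreasing, right-continuous, continuous at $0$, and $g(-\infty)=0$. The restriction of $h$ is a payoff. Every payoff has the form $g=\int g_u\,m_g(\dd u)$, where $g_u:=\mathbf 1_{[-u,0]}$ and $m_g$ is a finite measure on $(0,\infty)$. Put $J_g(t):=\int k(t+u)\,m_g(\dd u)$.

\begin{lem}\label{lem:GS}
For every payoff $g$, the function $\G g$ is continuous on $[0,\infty)$. If $J_g$ is integrable near $0$, then
\begin{equation}\label{GS}
\G g=g(0)+J_g*W-\widehat J_g(\Phi)\,W\qquad\text{on }[0,\infty).
\end{equation}
\end{lem}

\begin{proof}
For $u>0$, the compensation formula and \eqref{resolvent} give
\begin{align*}
1-\G g_u(x)&=1-\E_x\big[\e^{-q\tau_0^-}\big]+\E_x\big[\e^{-q\tau_0^-};X(\tau_0^-)<-u\big]\\
&=\int_0^\infty k(y+u)\big(\e^{-\Phi y}W(x)-W(x-y)\big)\dd y .
\end{align*}
This is \eqref{GS} for $g_u$. Both claims follow by integrating against $m_g$, since $0\le\G g_u\le1$.
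\end{proof}

\subsection{Expected PVs of dividends with a barrier strategy}

The scale function of the switching process is
\[
\ell:=\G h+CW,\qquad C:=\frac{1-\G h(c)}{W(c)}>0 .
\]
In the model of \cite{WYZ24} it is their $\ell_c^{(q,\lambda)}$ divided by $W(c)$. The function $\ell$ equals $h$ on $(-\infty,0)$, is continuous on $[0,\infty)$, tends to infinity, and satisfies $\ell(c)=1$. It may jump at $0$ in either direction. For $0\le x<z$, \eqref{mean} gives
\[
\ell(x)\le\max\{\ell(z),h(0)\}\,\E_x\big[\e^{-q(\tau_0^-\wedge\tau_z^+)}\big].
\]
Taking $x=c$ shows that $\ell(z)\ge1>h(0)$ for $z\ge c$. Consequently
\begin{equation}\label{record}
\ell\text{ is strictly increasing on }[c,\infty),\qquad \ell\le1\text{ on }(-\infty,c].
\end{equation}

Fix smooth probability densities $\rho_\eps$ with compact support in $(\eps,2\eps)$, and write $v_\eps(x):=\int v(x+s)\rho_\eps(s)\,\dd s$. If $v$ is right-continuous, then $v_\eps\to v$ pointwise as $\eps\downarrow0$. Let $D^{\rm c}$ and $\triangle D$ denote the continuous part and the jumps of $D$.

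\begin{lem}\label{lem:ito}
Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and concave with $\varphi(0)=0$, and let $v:=\varphi\circ\ell$. Then $(\A-q)v_\eps\le0$ on $[0,\infty)$, with equality if $\varphi$ is linear. For an admissible $D$, $x>0$ and $T:=T_0$,
\begin{align}\label{ito}
v_\eps(x)\ge\E_{x,0}\Big[&\int_0^T\e^{-qt}v_\eps'(U(t))\,\dd D^{\rm c}(t)+\sum_{0\le t<T}\e^{-qt}\big(v_\eps(U(t)+\triangle D(t))-v_\eps(U(t))\big)\nonumber\\
&+\e^{-qT}v_\eps(U(T))\mathbf 1_{\{T<\infty\}}\Big],
\end{align}
with equality if $\varphi$ is linear and $U$ is bounded above by a constant. Moreover, $\ell(U(T))=h(U(T))$ a.s.\ on $\{T<\infty\}$.
\end{lem}

\begin{proof}
The function $v_\eps$ is smooth, and it and its derivatives are bounded on every half-line $(-\infty,z]$. Under $\PP_0$ let $\tau:=t\wedge\tau^-_{-\eps}\wedge\tau_1^+$. For $y>\eps$, the inequality $\e^{-q\tau}\varphi(r)\le\varphi(\e^{-q\tau}r)$, Jensen's inequality and \eqref{mean} give
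\[
\E_0\big[\e^{-q\tau}v(y+X(\tau))\big]\le\varphi\big(\E_0\big[\e^{-q\tau}\ell(y+X(\tau))\big]\big)=v(y),
\]
with equality if $\varphi$ is linear. Averaging gives the same inequality for $v_\eps$ at every $y\ge0$. Apply Dynkin's formula, divide by $t$ and let $t\downarrow0$. This proves the first claim.

Next apply It\^o's formula to $\e^{-qt}v_\eps(U(t))$, stopped at the minimum of $T$, $n$, and the time at which $X-X(0)$ reaches $n$. Up to that time $U\le x+n$, so the stochastic integrals are square-integrable martingales. The drift term $(\A-q)v_\eps(U)$ is nonpositive. The three terms in \eqref{ito} are nonnegative, because $v_\eps$ is nondecreasing on $[c,\infty)$ by \eqref{record}. Letting $n\to\infty$ gives \eqref{ito}. In the stated equality case the drift term vanishes, and the remainder at the localizing time tends to zero boundedly.

For the last claim, only the event $U(T)=0$ matters. If $X$ has unbounded variation, then $\ell(0)=h(0)$. Otherwise this event is null, since no dividends are paid near $0$ and $X$ does not pass immediately below its starting point.
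\end{proof}

The \emph{barrier strategy} at $d\ge c$ pays, during solvency, the least amount that keeps $U\le d$. We denote its expected PVs by $V_d$ and $\wt V_d$.

\begin{proposition}\label{prop:barrier}
Suppose that $\ell$ is locally absolutely continuous on $(0,\infty)$ with a right-continuous density $\ell'$. For every $d\ge c$ we have $\ell'(d)>0$ and
\begin{equation}\label{Vd}
V_d(x)=\frac{\ell(x\wedge d)}{\ell'(d)}+(x-d)^+\quad(x>0),\qquad \wt V_d(x)=\frac{h(x)}{\ell'(d)}\quad(x<c).
\end{equation}
\end{proposition}

\begin{proof}
Let $0<x\le d$. Then $D$ is continuous and increases only when $U=d$. Also $I(x):=\E_{x,0}\int_0^{T_0}\e^{-qt}\dd D(t)$ is at most $1/\Phi$. Use equality in \eqref{ito} with $v=\ell$ and let $\eps\downarrow0$ to get
\[
\ell(x)=\ell'(d)I(x)+\E_{x,0}\big[\e^{-qT_0}h(U(T_0))\big].
\]
Taking $x=c$ gives $\ell'(d)I(c)\ge1-h(0)>0$, so $\ell'(d)>0$. By \eqref{cycles},
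\[
\ell'(d)I(x_n)\E\Lambda_n=\ell(x_n)\E\Lambda_n-\E\Lambda_{n+1}.
\]
Since $\ell(x_n)=1$ for $n\ge1$, the sum over $n$ telescopes. This gives \eqref{Vd} for $x\le d$ and for insolvent starts. If $x>d$, the amount $x-d$ is paid at once.
\end{proof}

\section{Optimal Barrier and Verification of the Optimality}\label{sec:opt}

In view of \eqref{Vd}, the candidate optimal barrier is
\begin{equation}\label{dstar}
d^*:=\sup\{d\ge c:\ \ell'(d)\le\ell'(x)\text{ for all }x\ge c\}.
\end{equation}
The next four lemmas describe the shape of $\ell'$. We call a function \emph{U-shaped} if it is first nonincreasing and then nondecreasing, where either part may be absent.

\begin{lem}\label{lem:ratio}
Suppose that $X$ has a log-convex tail. For every payoff $g$, the function $\G g$ is continuously differentiable on $(0,\infty)$, and $(\G g)'/W'$ is nondecreasing.
\end{lem}

\begin{proof}
Fix $u>0$ and put $F_u:=1+k(\cdot+u)*W$. By \eqref{GS}, $F_u$ differs from $\G g_u$ by a multiple of $W$. Since $k$ is continuous, $F_u$ has the continuous nonnegative derivative
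\[
F_u'(x)=W(0)k(x+u)+\int_0^xk(x+u-t)W'(t)\,\dd t .
\]
Let $\overline W(y):=\int_0^yW(t)\,\dd t$. Writing $K(s)=K(u)+\int_s^uk(r)\,\dd r$ and using Fubini's theorem, we obtain for $y>u$
\[
K*W(y)=K(u)\overline W(y)+\int_0^uk(s)\big[\overline W(y)-\overline W(y-s)\big]\dd s-\int_u^yk(s)\overline W(y-s)\,\dd s .
\]
Insert this in \eqref{KW} and differentiate in $y$. The result is
\[
F_u(y-u)=\tfrac{\sigma^2}{2}W'(y)+K(u)W(y)+\int_0^uk(s)\big[W(y)-W(y-s)\big]\dd s .
\]
Differentiation under the integral is justified, here and once more below, because $\int_0^usk(s)\,\dd s<\infty$ and the convex function $W'$ is locally Lipschitz. If $\sigma>0$, the identity also shows that $W'$ is continuously differentiable on $(u,\infty)$. Differentiating again and dividing by $W'(y)$ gives
\[
\frac{F_u'(y-u)}{W'(y)}=\tfrac{\sigma^2}{2}(\log W')'(y)+K(u)+\int_0^uk(s)\Big[1-\frac{W'(y-s)}{W'(y)}\Big]\dd s .
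\]
Since $W'$ is log-convex, every term on the right is nondecreasing in $y$. Hence
\[
\frac{F_u'(x)}{W'(x)}=\frac{F_u'(x)}{W'(x+u)}\cdot\frac{W'(x+u)}{W'(x)}
\]
is a product of two nonnegative nondecreasing functions. This proves the lemma for $g_u$.

It follows that the functions $\G g_u\circ W^{-1}$ are convex and $C^1$ on $(W(0),\infty)$. They take values in $[0,1]$, so their derivatives are locally bounded uniformly in $u$. Integration against $m_g$ therefore preserves both properties.
\end{proof}

Suppose that $X$ has a log-convex tail. By Lemma \ref{lem:ratio}, $\ell\in C^1(0,\infty)$ and $\ell'/W'$ is nondecreasing. This ratio is positive on $[c,\infty)$ by Proposition \ref{prop:barrier}. Hence
\begin{equation}\label{beyond}
\ell'\text{ increases strictly to infinity on }[c\vee b^*,\infty).
\end{equation}
In particular, $d^*$ is a minimizer of $\ell'$ on $[c,\infty)$, and $d^*\le c\vee b^*$.

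\begin{lem}\label{lem:convex}
Suppose that $h$ is convex on $(-\infty,c]$. Let $g:=h'$ on $(-\infty,0)$ and $g(0):=g(0-)$. There are constants $A\ge0$ and $\kappa\in\mathbb R$ such that
\begin{equation}\label{elldec}
\ell(x)=h(0)+\int_0^xH(t)\,\dd t+\kappa W(x)\quad(x\ge0),\qquad\text{where }H:=\G g+A\Phi W .
\end{equation}
In particular, $\ell$ has the right-continuous density $H+\kappa W'$. Moreover:
\begin{itemize}
\item[\rm(a)] If $\kappa\le0$, then $\ell'$ is strictly increasing on $[c,\infty)$, whatever the L\'evy measure.
\item[\rm(b)] If $\kappa>0$ and $X$ has a log-convex tail, then $\ell'$ is U-shaped on $(0,\infty)$.
\item[\rm(c)] If $h(y)=\e^{\theta(y-c)}$ with $\theta>0$, then $\kappa$ has the sign of $\theta-\Phi$.
\end{itemize}
\end{lem}

\begin{proof}
The function $g$ is a payoff, and $h=\int h_u\,m_g(\dd u)$ on $(-\infty,0]$ with $h_u(y):=(y+u)^+$. We have $J_{h_u}=K-K(\cdot+u)$. Put $A_u:=\sigma^2/2+\widehat J_{h_u}(\Phi)>0$. By \eqref{GS} and \eqref{KW},
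\[
\G h_u(x)+A_uW(x)=u+x-\big(K(\cdot+u)*W\big)(x).
\]
The second identity in \eqref{KW} and integration by parts give
\[
\Phi A_u=-\Phi\int_0^\infty\e^{-\Phi t}K(t+u)\,\dd t=\widehat J_{g_u}(\Phi)-K(u).
\]
The derivative of $\G h_u+A_uW$ is therefore
\[
1-K(u)W+k(\cdot+u)*W=\G g_u+A_u\Phi W .
\]
Now $A_u\le A_1+uk(1)/\Phi$ and $\int(1+u)\,m_g(\dd u)=g(0)+h(0)$, so $A:=\int A_u\,m_g(\dd u)$ is finite. Integrating against $m_g$ yields
\[
F(x):=\G h(x)+AW(x)=h(0)+\int_0^xH(t)\,\dd t .
\]
This is \eqref{elldec} with $\kappa:=C-A$.

(a) Let $0<x<z$. By \eqref{mean},
\[
H(x)\le H(z)\frac{W(x)}{W(z)}+g(0)\,\E_x\big[\e^{-q\tau_0^-};\tau_0^-<\tau_z^+\big].
\]
Since $W$ is log-concave and $\kappa\le0$, we also have $\kappa W'(x)\le\kappa W'(z)W(x)/W(z)$. Adding the two inequalities and using \eqref{exit}, we get
\[
\ell'(x)\le\max\{\ell'(z),g(0)\}\,\E_x\big[\e^{-q(\tau_0^-\wedge\tau_z^+)}\big].
\]
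The last expectation is less than one. Thus, if $\ell'(x)>0$ and $\ell'(x)\ge g(0)$, then $\ell'(z)>\ell'(x)$ for all $z>x$. The two hypotheses then hold at $z$ as well, so $\ell'$ is strictly increasing on $[x,\infty)$. Such an $x$ exists in $(0,c)$, because
\[
\int_0^c\ell'(t)\,\dd t=1-h(0)-\kappa W(0)\ge1-h(0),
\]
and $1-h(0)=h(c)-h(0)$ is positive and, by convexity, at least $cg(0)$.

(b) By Lemma \ref{lem:ratio}, $\ell'$ is locally Lipschitz and
\[
\ell''/W'=(\G g)'/W'+A\Phi+\kappa(\log W')'
\]
is nondecreasing. Hence $\ell''$ changes sign at most once, from negative to positive.

(c) Here $g=\theta h$ and $A>0$. Thus $F'=\theta F-A(\theta-\Phi)W$ with $F(0)=\e^{-\theta c}$. Solving this equation gives
\[
\kappa W(c)=1-F(c)=A(\theta-\Phi)\int_0^c\e^{\theta(c-t)}W(t)\,\dd t.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:grace}
If $a=-\infty$ and $f(t)=\e^{-qt}\PP(\zeta\ge t)$ is convex on $[0,\infty)$, then $h$ is convex on $(-\infty,c]$.
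\end{lem}

\begin{proof}
By \eqref{hrep}, $h(c-s)=\E_0f(\wt\tau_s^+)$. The process $s\mapsto\wt\tau_s^+$ is a possibly killed subordinator. Let $t_0,t_1,t_2$ be independent, with the laws of $\wt\tau_s^+$, $\wt\tau_r^+$ and $\wt\tau_r^+$. Then
\[
h(c-s-2r)-2h(c-s-r)+h(c-s)=\E\big[f(t_0+t_1+t_2)-f(t_0+t_1)-f(t_0+t_2)+f(t_0)\big].
\]
The integrand is nonnegative by convexity of $f$, also when some $t_i$ is infinite. So $h$ is midpoint convex, and being monotone it is convex.
\end{proof}

We say that reorganization is \emph{costly} if, for some $\lambda\ge0$, the function $\e^{\lambda t}\PP(\zeta\ge t)$ is nonincreasing and
\begin{equation}\label{costly}
s\mapsto\frac{\psi(s)-q}{\wt\psi(s)-q-\lambda}\quad\text{is completely monotone on some half-line }(s_0,\infty).
\end{equation}
The main example is that $\wt X$ has the law of $X-Y$, where $Y$ is an independent subordinator, possibly zero, that represents the costs of distress. If $\chi$ is the Laplace exponent of $Y$ and $\lambda=0$, the ratio in \eqref{costly} equals
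\[
1+\frac{\chi(s)}{s}\cdot\frac{s}{\wt\psi(s)-q}.
\]
Both factors are Laplace transforms of positive measures, the second being that of $\dd\wt W_q$. So this example is costly for every law of $\zeta$.

\begin{lem}\label{lem:costly}
If $X$ has a log-convex tail and reorganization is costly, then $\ell'$ is convex on $(0,\infty)$.
\end{lem}

\begin{proof}
Let $\mathcal C$ be the class of functions $M$ on $(0,\infty)$ such that $M(\cdot+s)-M$ is convex for every $s>0$. It is closed under positive mixtures and pointwise limits, and it contains $W(\cdot-y)$ for all $y\le0$. Since $\ell$ is $C^1$, it suffices to show that $\ell\in\mathcal C$. We may assume $a>-\infty$, because $h$, and hence $\ell$, converges pointwise as $a\downarrow-\infty$.

Put $r:=q+\lambda$, so that $f(s+t)\le\e^{-rs}f(t)$. Apply the strong Markov property at a bounded stopping time $\tau\le\wt\tau_c^+$, and drop the requirement that $\wt X\ge a$ before $\tau$. This gives
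\[
h(y)\le\E_y\big[\e^{-r\tau}h(\wt X(\tau))\big],\qquad y\le c .
\]
Extend $h$ by $1$ on $(c,\infty)$. Fix $c'\in(0,c)$ and let $3\eps\le c-c'$. Take $\tau=t\wedge\wt\tau_\eps^+$ under $\PP_0$ and argue as in Lemma \ref{lem:ito}. We find that
\[
w:=(\wt\A-r)h_\eps\ge0\qquad\text{on }(-\infty,c'].
\]
The functions $h_\eps$ and $w$ are bounded and continuous, and they vanish on $(-\infty,a-2\eps]$. Their two-sided Laplace transforms satisfy $\widehat w=(\wt\psi-r)\widehat h_\eps$. By Bernstein's theorem, the ratio in \eqref{costly} is the Laplace transform of a positive measure $\mu$ on $[0,\infty)$. Thus $\widehat h_\eps=\widehat W\widehat\mu\,\widehat w$, that is,
\[
h_\eps(x)=\int_{-\infty}^xW(x-y)n(y)\,\dd y,\qquad n:=\mu*w .
\]
The function $n$ is locally bounded, vanishes on $(-\infty,a-2\eps]$, and is nonnegative on $(-\infty,c']$.

Put $M(x):=\int_{-\infty}^0W(x-y)n(y)\,\dd y$. Then $M\in\mathcal C$, $M=h_\eps$ on $(-\infty,0]$, and $M(c')\le h_\eps(c')\le1$. For $y<0$, apply \eqref{mean} to $W(\cdot-y)$ at $\tau_0^-\wedge\tau_z^+$ and let $z\to\infty$. This gives
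\[
W(x-y)=\G[W(\cdot-y)](x)+\e^{-\Phi y}W(x),\qquad x>0.
\]
Hence $M-\G h_\eps$ is a multiple of $W$ on $(0,\infty)$. Comparing values at $c'$, we obtain
\[
\G h_\eps+\frac{1-\G h_\eps(c')}{W(c')}\,W=M+\frac{1-M(c')}{W(c')}\,W\in\mathcal C .
\]
As $\eps\downarrow0$ and then $c'\uparrow c$, the left side converges pointwise to $\ell$.
\end{proof}

We next give an upper bound for all admissible strategies. It holds for every L\'evy measure.

\begin{thm}[Verification Theorem]\label{thm:ver}
Let $\varphi:[0,\infty)\to[0,\infty)$ be concave and linear on $[0,1]$, with $\varphi(0)=0$. Suppose that $v:=\varphi\circ\ell$ satisfies $v(x)-v(y)\ge x-y$ for $x\ge y\ge c$. Then every admissible $D$ satisfies $V_D\le v$ on $(0,\infty)$ and $\wt V_D\le v(c)h$ on $(-\infty,c)$.

In particular, suppose that $\ell$ is as in Proposition \ref{prop:barrier}, that $d$ minimizes $\ell'$ on $[c,\infty)$, and that $\ell'$ is nondecreasing on $[d,\infty)$. Then the barrier strategy at $d$ is optimal.
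\end{thm}

\begin{proof}
We have $v_\eps'\ge1$ on $[c,\infty)$, and dividends leave the surplus in this set. Also $v(U(T_0))=v(c)h(U(T_0))$ a.s., by Lemma \ref{lem:ito} and the linearity of $\varphi$ on $[0,1]$. Letting $\eps\downarrow0$ in \eqref{ito} and using Fatou's lemma, we get
\[
v(x)\ge\E_{x,0}\Big[\int_{[0,T_0)}\e^{-qt}\dd D(t)+v(c)\,\e^{-qT_0}h(U(T_0))\Big].
\]
The same argument applies to the solvent period that starts at $S_n$, conditionally on $\mathcal F_{S_n}$. By \eqref{cycles}, the $n$th term of the series for the expected PV is then at most $v(x_n)\E\Lambda_n-v(c)\E\Lambda_{n+1}$. Summing over $n$ proves the first assertion.

For the second, put $\varphi(t):=t/\ell'(d)$ for $t\le\ell(d)$, and $\varphi(\ell(x)):=V_d(x)$ for $x>d$. By \eqref{record}, $\varphi$ is well defined and $\varphi\circ\ell=V_d$ on $(0,\infty)$. For $x\ge d$ the slope of $\varphi$ at $\ell(x)$ is $1/\ell'(x)$, so $\varphi$ is concave. Finally, $V_d'\ge1$ on $[c,\infty)$ by the choice of $d$. The bounds just proved are therefore the expected PVs \eqref{Vd}.
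\end{proof}

We can now prove the two main results.

\begin{thm}\label{thm:main}
Assume \eqref{notie}, and suppose that $X$ has a log-convex tail. Then $c\le d^*\le c\vee b^*$. The barrier strategy at $d^*$ maximizes the expected PV from every insolvent state and from every solvent state $x\le d^*$. It is optimal from all initial states in each of the following cases:
\begin{itemize}
\item[\rm(i)] $a=-\infty$ and $\e^{-qt}\PP(\zeta\ge t)$ is convex on $[0,\infty)$;
\item[\rm(ii)] reorganization is costly, in particular if $\wt X$ has the law of $X$ minus an independent subordinator;
\item[\rm(iii)] $c\ge b^*$, in which case $d^*=c$.
\end{itemize}
\end{thm}

\begin{proof}
The bounds on $d^*$ follow from \eqref{beyond}. Theorem \ref{thm:ver} with $\varphi(t)=t/\ell'(d^*)$ gives $V_D\le\ell/\ell'(d^*)$ and $\wt V_D\le h/\ell'(d^*)$. By \eqref{Vd}, the barrier at $d^*$ attains the first bound for $x\le d^*$ and the second for all $x<c$.

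In each of the three cases $\ell'$ is U-shaped on $[c,\infty)$. This follows from Lemmas \ref{lem:grace} and \ref{lem:convex} in case (i), from Lemma \ref{lem:costly} in case (ii), and from \eqref{beyond} in case (iii). Hence $\ell'$ is nondecreasing on $[d^*,\infty)$, and Theorem \ref{thm:ver} applies.
\end{proof}

\begin{thm}\label{thm:free}
Let $a=-\infty$ and let $\zeta$ be exponential with rate $\lambda$. If $\wt\Phi_{q+\lambda}\le\Phi_q$, or equivalently $\psi(\wt\Phi_{q+\lambda})\le q$, then the barrier strategy at $c$ is optimal. No assumption on the L\'evy measures is required.
\end{thm}

\begin{proof}
Here $h(y)=\e^{\theta(y-c)}$ with $\theta=\wt\Phi_{q+\lambda}$. By Lemma \ref{lem:convex}(c) we have $\kappa\le0$, and by Lemma \ref{lem:convex}(a) the function $\ell'$ is increasing on $[c,\infty)$. Apply Theorem \ref{thm:ver} with $d=c$.
\end{proof}

\begin{rem}
Case (i) of Theorem \ref{thm:main} covers every grace period with a nonincreasing density on $(0,\infty)$. With exponential $\zeta$, it is Theorem 3.2 of \cite{WYZ24} without the side condition. The part of Theorem \ref{thm:main} that concerns $x\le d^*$ is the analogue of the local optimality of the first barrier in \cite{APP07} and \cite{APP15}.
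\end{rem}

\begin{rem}
The verification theorem of \cite{WYZ24} requires a nondecreasing candidate. When $\wt\Phi_{q+\lambda}<\Phi_q$ we have $\kappa<0$, and \eqref{elldec} shows two ways in which this requirement fails. In the case of bounded variation, $\ell$ jumps down at $0$. If $\sigma=0$ and $X$ has unbounded variation, then $W'(0+)=\infty$, so $\ell$ decreases just to the right of $0$. Theorem \ref{thm:ver} covers both situations, since it uses only \eqref{record}.
\end{rem}

\section{Two Illustrative Examples}\label{sec:ex}

\subsection{Claims of a fixed size}

The first example shows that the inequality in Theorem \ref{thm:free} cannot be relaxed.

\begin{proposition}\label{prop:sharp}
Let $a=-\infty$ and let $\zeta$ be exponential with rate $\lambda$. Fix $q$, $c$, the law of $\wt X$, and a number $\phi\in(0,\wt\Phi_{q+\lambda})$. There is a compound Poisson process with drift $X$ such that $\Phi_q=\phi$ and no barrier strategy is optimal.
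\end{proposition}

\begin{proof}
Put $\theta:=\wt\Phi_{q+\lambda}$. Let $X(t)=pt-zN(t)$, where $N$ is a Poisson process of rate $\lambda_0$, $z\in[c,c+1]$, and
\[
p:=\big(q+\lambda_0(1-\e^{-\phi z})\big)/\phi\in\big[q/\phi,\ (q+\lambda_0)/\phi\big].
\]
Then $\Phi_q=\phi$. Letting $\eps\downarrow0$ in $(\A-q)\ell_\eps=0$ gives
\begin{equation}\label{dde}
p\ell'(x)=(q+\lambda_0)\ell(x)-\lambda_0\ell(x-z),\qquad x>0.
\end{equation}
By Lemma \ref{lem:convex}(c), $\ell$ has an upward jump $\ell(0)-h(0)=\kappa W(0)>0$ at the origin, and it has no other jump.

Let $x\ge c$. By \eqref{record} and \eqref{dde},
\[
\ell'(x)\ge q\ell(x)/p,\qquad \ell'(x-z)\le\max\{\theta,(q+\lambda_0)/p\}\,\ell(x).
\]
Differentiating \eqref{dde} now shows that, for small $\lambda_0$ and uniformly in $z$, the function $\ell'$ is strictly increasing on each of $[c,z)$ and $[z,\infty)$.

Consider
\[
R(z):=(q+\lambda_0)(\ell(z)-1)-\lambda_0\big(\ell(0)-h(c-z)\big),
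\]
which equals $p(\ell'(z)-\ell'(c))$ for $z>c$. On $[0,z]$, \eqref{dde} is a linear differential equation with forcing term $-\lambda_0h(x-z)$ and condition $\ell(c)=1$. Hence $\ell(0)$, $\ell(z)$ and $R(z)$ depend continuously on the parameter $z$. We have $R(c)<0$. For small $\lambda_0$ we also have $R(c+1)\ge q(\e^{q/p}-1)-\lambda_0>0$. Fix such a $\lambda_0$, and let $z_0$ be the largest zero of $R$ in $(c,c+1)$.

For $z=z_0$ we have $\ell'(z)=\ell'(c)$, and $\ell$ is strictly convex on $[c,z]$. Therefore
\[
V_z(z)=\frac{\ell(z)}{\ell'(c)}>z-c+\frac1{\ell'(c)}=V_c(z).
\]
The inequality $V_z(z)>V_c(z)$ persists for $z$ slightly larger than $z_0$, so the barrier at $c$ is not optimal. For such $z$ we also have $R(z)>0$, so $c$ is the only minimizer of $\ell'$ on $[c,\infty)$. Thus $V_d(c)<V_c(c)$ for every $d>c$, and no other barrier is optimal.
\end{proof}

\subsection{Perturbed compound Poisson processes}

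Let $X$ be the sum of a drift $pt$ and a Brownian term $\sigma B(t)$, minus a compound Poisson process with L\'evy measure $\upsilon$. Assume that $p>0$, $\sigma>0$, $\lambda_0:=\upsilon(0,\infty)\in(0,\infty)$, and that the tail is log-convex. Let $-\pi_0\in[-\infty,0)$ be the right derivative of the tail at $0$.

In this setting $k$ is continuous and log-convex on $[0,\infty)$, with $k(0)=q+\lambda_0$, and $K(0)=p$. By \eqref{KW}, $W$ is $C^2$ on $[0,\infty)$, $W(0)=0$, $W'(0)=2/\sigma^2$, and
\begin{equation}\label{Wode}
\tfrac{\sigma^2}{2}W'+K*W'=1,\qquad \tfrac{\sigma^2}{2}W''+pW'=k*W'.
\end{equation}
The function $J:=J_h$ is bounded and continuous. By \eqref{GS}, there is a constant $\alpha$ such that
\begin{equation}\label{ellJ}
\ell=h(0)+J*W+\alpha W,\qquad \ell'=J*W'+\alpha W'\qquad\text{on }[0,\infty).
\end{equation}

\begin{thm}\label{thm:dich}
Let $X$ be as above.
\begin{itemize}
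\item[\rm(a)] If $p\pi_0\le(q+\lambda_0)^2$, then the barrier strategy at $d^*$ is optimal for all $\wt X$, $a$, $c$ and $\zeta$ satisfying \eqref{notie}.
\item[\rm(b)] Suppose that $p\pi_0>(q+\lambda_0)^2$, and let $\wt X(t)=X(t)+\delta t$. There is $c_0>0$ such that both of the following hold for every $c\in(0,c_0]$.
\begin{itemize}
\item[\rm(1)] For any given law of $\zeta$ and all large $\delta$, there is a finite $a<0$ for which no barrier strategy is optimal.
\item[\rm(2)] For $a=-\infty$ and all large $\delta$, there is a deterministic grace period for which no barrier strategy is optimal.
\end{itemize}
\end{itemize}
\end{thm}

\begin{proof}
(a) Put $\beta:=k(0)/p$. By log-convexity, $(\log k)'\ge-\pi_0/k(0)\ge-\beta$. Hence $\e^{\beta t}k(t)$ and $\e^{\beta t}J(t)$ are nondecreasing.

For any $\alpha_0\ge0$, let $w:=J*W'+\alpha_0W'\ge0$. By \eqref{Wode},
\[
\tfrac{\sigma^2}{2}w'+pw=J+k*w .
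\]
Put $\xi(x):=\e^{\beta x}w'(x)$. Integration by parts and the relation $p\beta=k(0)$ give
\[
\tfrac{\sigma^2}{2}\xi(x)+p\int_0^x\xi(t)\,\dd t+pw(0)=\e^{\beta x}J(x)+\int_0^x\big[\e^{\beta(x-t)}k(x-t)-k(0)\big]\e^{\beta t}w(t)\,\dd t .
\]
The right side is nondecreasing in $x$. Thus $\frac{\sigma^2}{2}\dd\xi+p\,\xi\,\dd x$ is a nonnegative measure, which means that $\e^{2px/\sigma^2}\xi(x)$ is nondecreasing. So $w$ is U-shaped. If $\alpha_0=0$, then $w'(0)=2J(0)/\sigma^2\ge0$, so $J*W'$ is nondecreasing.

If $\alpha\ge0$ in \eqref{ellJ}, this shows that $\ell'$ is U-shaped. If $\alpha<0$, then both terms of $\ell'$ are nondecreasing on $[0,b^*]$, and \eqref{beyond} shows that $\ell'$ is nondecreasing on all of $[c,\infty)$. In either case Theorem \ref{thm:ver} applies.

(b) We construct a limiting shape for $\ell$ and then approximate it.

\emph{Step 1: the limiting shape.} The hypothesis gives $K(t)/k(t)>p/k(0)$ for all small $t>0$. Consider $Q:=(K*W')/(k*W')$ on $(0,\infty)$. It satisfies $Q(0+)=p/k(0)$ and exceeds this value near $0$. It is eventually negative, by \eqref{Wode}. Hence $Q$ attains its maximum at some $x_1>0$, and $s_*:=1/Q(x_1)<k(0)/p$. For $s>0$ put
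\[
\Psi_s:=1+k*W+s\tfrac{\sigma^2}{2}W,\qquad\text{so that}\qquad \Psi_s'=s+(k*W')(1-sQ).
\]
For $s=s_*$ we have $\Psi_s'\ge s$, with equality at $0$ and $x_1$ and strict inequality just to the right of $0$. Therefore
\[
\Psi_s(x_1)/\Psi_s'(x_1)-x_1>1/s=\Psi_s(0)/\Psi_s'(0).
\]
Fix $s<s_*$ so close to $s_*$ that this inequality still holds, and write $\Psi:=\Psi_s$. Now $\Psi'>\Psi'(0)$ on $(0,\infty)$, and $\Psi'\ge qW\to\infty$. By continuity we can choose first $x_2\in(0,x_1)$ and then $c_0\in(0,x_2)$ so that, for all $c\in(0,c_0]$,
\begin{equation}\label{twoineq}
\frac{\Psi(x_1)}{\Psi'(x_1)}-x_1>\max_{0\le d\le x_2}\Big\{\frac{\Psi(d)}{\Psi'(d)}-d\Big\},\qquad \Psi'(c)<\min_{d\ge x_2}\Psi'(d).
\end{equation}
Fix such a $c$, and put $\eta:=1/\Psi(c)\in(0,1)$.

\emph{Step 2: approximation.} Consider a sequence of recovery functions with
\begin{equation}\label{limit}
h_n(0)=\eta,\qquad h_n(y)\to0\quad\text{for every }y<0 .
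\end{equation}
The measures $m_{h_n}$ have mass $\eta$ and concentrate at $0$. Log-convexity gives
\[
k(t)k(u)/k(0)\le k(t+u)\le k(t),
\]
so $J_{h_n}/k\to\eta$ uniformly. Since $\ell_n(c)=1=\eta\Psi(c)$, the constants in \eqref{ellJ} satisfy $\alpha_n\to\eta s\sigma^2/2>0$. Consequently $\ell_n/\Psi\to\eta$ and $\ell_n'/\Psi'\to\eta$, uniformly on $[0,\infty)$.

For large $n$, both inequalities in \eqref{twoineq} therefore hold with $\ell_n$ in place of $\Psi$. By \eqref{Vd}, the first gives $V_d(x_1)<V_{x_1}(x_1)$ for $c\le d\le x_2$. The second gives $V_d(c)<V_c(c)$ for $d\ge x_2$. So no barrier is optimal.

\emph{Step 3: realizing \eqref{limit}.} Condition \eqref{notie} holds because $\sigma>0$. Under $\PP_0$ we have $\wt X(t/\delta)=t+X(t/\delta)\to t$ locally uniformly as $\delta\to\infty$. Hence, for every $z>0$, almost surely
\[
\delta\wt\tau_z^+\to z,\qquad \inf_{t\le\wt\tau_z^+}\wt X(t)\to0 .
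\]

In case (1), it follows that $h(0)\to1$ as $\delta\to\infty$ for each fixed $a<0$. For fixed $\delta$, the value $h(0)$ is continuous and monotone in $a$, and it tends to $0$ as $a\uparrow0$ because $\sigma>0$. So for large $\delta$ there is $a_\delta<0$ with $h(0)=\eta$, and necessarily $a_\delta\to0$. As $h$ vanishes below $a_\delta$, \eqref{limit} holds along every sequence $\delta\to\infty$.

In case (2), with $\zeta\equiv t$ we have $h(0)=\E_0[\e^{-q\wt\tau_c^+};\wt\tau_c^+\le t]$. This is continuous in $t$, and it increases from $0$ to a limit that tends to $1$ as $\delta\to\infty$. So for large $\delta$ there is $t_\delta$ with $h(0)=\eta$, and necessarily $\delta t_\delta\to c$. For $y<0$ we get $h(y)\le\PP_0(\delta\wt\tau^+_{c-y}\le\delta t_\delta)\to0$, which is \eqref{limit}.
\end{proof}

For exponential claims of mean $1/\mu$, the condition in part (b) reads $p\lambda_0\mu>(q+\lambda_0)^2$. It holds, for instance, when $p=2$, $\lambda_0=\mu=1$ and $q<\sqrt2-1$, for any $\sigma>0$. For this process, a barrier is optimal in the model of \cite{WYZ24} whatever $\wt X$ and $c$ may be. It remains optimal with any liquidation barrier and any grace period if reorganization lowers the premium rate, by Theorem \ref{thm:main}(ii). In contrast, a large subsidy $\delta$ combined with a suitable liquidation barrier or a fixed deadline can make every barrier suboptimal. The firm then has a good chance of surviving a mild shortfall but not a deep one, and the best barrier depends on its initial surplus. By Theorem \ref{thm:main}(iii), a regulator can rule this out for every reorganization regime by setting $c\ge b^*$.

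\end{document}
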